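\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Capacity of\\ Private Information Retrieval with\\ Private Side Information Under Storage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval of one of $K$ messages from $N$ replicated, non-colluding databases by a user who has cached prefixes of some of the messages. The prefix lengths are public, while the identities of the cached messages and of the desired message must stay hidden. Wei and Ulukus showed that the optimal normalized download cost is $\sum_{k=1}^K u_k/N^{k-1}$, where $u_1\geq\dots\geq u_K$ are the uncached fractions of the messages. Their proof cuts the messages into layers and invokes an earlier capacity-achieving scheme on each layer. We give a short proof that uses no layers and assumes no earlier retrieval result. Each database forms one string of sums and returns its color in a greedy graph coloring. Grouping the sums by their least-cached message gives the cost term by term, and a single entropy recursion gives the converse. The scheme has zero error, and it works for every finite alphabet and every message length.
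\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $K$ messages from $N$ databases, none of which may learn which message is wanted. In PIR with private side information (PIR-PSI), the user also has a cache and must hide which messages it comes from. Wei and Ulukus \cite{WU} determined the optimal download cost when limited storage forces the user to cache only prefixes, of publicly known lengths, of $M$ messages. The purpose of this paper is to give a simpler proof of their theorem.

A small example shows the difficulty. Two databases hold the same two messages of $8$ bits each, and the user has cached the first $4$ bits of one of them. If the databases knew which one, they could leave those bits out of their answers, and private retrieval would cost $10$ bits. The theorem says that $10$ bits still suffice when they do not know. How can a database leave out what the user has without being told what it is? It is enough to arrange that the \emph{number} of answer symbols the user lacks has the same small bound for every possible cache. One compressed answer can then serve all caches at once.

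\textit{Related Work:} PIR was introduced by Chor et al.~\cite{CGKS}. Sun and Jafar \cite{SJ} found its optimal normalized download cost, $1+\frac1N+\dots+\frac1{N^{K-1}}$, with a scheme that builds sums of privately permuted symbols in $K$ recursive rounds. Kadhe et al.~\cite{Kadhe} introduced PIR-PSI with $M$ fully cached messages and solved it for one database. Chen, Wang and Jafar \cite{CWJ} solved it for all $N$, by counting the Sun--Jafar sums that the user already knows and removing this redundancy with a maximum distance separable (MDS) code. The proof in \cite{WU} rests on these results. It cuts the messages at the ends of the cached prefixes, applies the scheme of \cite{CWJ} or \cite{SJ} to each of the resulting $M+1$ layers, and adds the costs. Its converse adapts the interference lemma and the induction lemma of \cite{SJ}.

Among later works, ZivariFard and Chou \cite{ZC} treat noisy side information and colluding databases, and their formula specializes to that of \cite{WU}. Their argument adds nested random binning to the scheme of \cite{CWJ}, again level by level. Erhili and Heidarzadeh \cite{EH} avoid MDS codes by means of a non-uniform query distribution, for fully cached messages and $N\geq M+1$. Without side information, Tian, Sun and Chen \cite{TSC} gave a very simple optimal code which, like the earlier scheme of \cite{SRR}, works on blocks of $N-1$ symbols. Vithana, Banawan and Ulukus \cite{VBU} obtained the cost $\sum_k \ell_k/N^{k-1}$ for messages of public lengths $\ell_1\geq\dots\geq\ell_K$, which corresponds to a cache known to the databases.

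\textit{In the present paper,} we prove the theorem of \cite{WU} directly, for all values of the parameters. We borrow three ideas. The sums and the queries are essentially those of \cite{TSC}. Compressing each answer against an unknown cache is the idea of \cite{Kadhe,CWJ}. Compression by graph coloring is due to Witsenhausen \cite{Wit}; see \cite{NR} for the case of several possible kinds of side information. Our contribution is the count that joins them, Lemma~\ref{lem:count}. Since prefixes are nested, the user knows a sum whenever it has the relevant block of the least-cached message in that sum. Grouping the sums by this message produces the $K$ terms of the formula at once. The layers, the recursive rounds, the binomial counts and the MDS codes all become unnecessary. The converse remains the induction of \cite{SJ}, arranged so that one recursion replaces both lemmas. Everything borrowed is proved below.

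\section{System Model}

We use the model of \cite{WU}. Each of $N\geq1$ non-colluding databases stores $W=(W_1,\dots,W_K)$. The messages are independent and uniform strings of $L$ symbols from an alphabet of size $\sigma\geq2$, which we identify with $\Z_\sigma$. Entropies are taken to base $\sigma$, and $[K]=\{1,\dots,K\}$.

A caching scheme consists of public parameters $0\leq M\leq K$ and $1\geq r_1\geq\dots\geq r_M\geq0$, with $\sum_i r_i=S$, the cache size. The user privately chooses a \emph{placement} $h=(h_1,\dots,h_M)$ of distinct indices in $[K]$ and stores the first $\lfloor Lr_i\rfloor$ symbols of $W_{h_i}$ for each $i$. There are at most $K!$ placements. We write $\mathcal{W}_h$ for the cache content.

To retrieve $W_\theta$, where $\theta\in[K]$, the user draws queries $Q=(Q_1,\dots,Q_N)$ independently of $W$, from a distribution that may depend on $(\theta,h)$. Database $n$ returns an answer $A_n$ that is a function of $(Q_n,W)$, and we put $A=(A_1,\dots,A_N)$. We suppress $(\theta,h)$ in the notation. The reliability constraint is that, for every $(\theta,h)$,
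\begin{align}\label{eq:rel}
H(W_\theta\mid A,Q,\mathcal{W}_h)=o(L).
\end{align}
The privacy constraint is that, for every $n$,
\begin{align}\label{eq:priv}
\text{the distribution of }(Q_n,A_n,W)\text{ does not depend on }(\theta,h).
\end{align}
The download cost is $D=\sum_{n=1}^N H(A_n)$. The optimal normalized download cost $D^*$ is the infimum of $\liminf D/L$ over sequences of schemes with $L\to\infty$ that satisfy \eqref{eq:rel} and \eqref{eq:priv}.

For every placement, the uncached fractions of the messages, in decreasing order, are
\begin{align}
(u_1,\dots,u_K)=(\underbrace{1,\dots,1}_{K-M},\,1-r_M,\dots,1-r_1).
\end{align}
The corresponding numbers of uncached symbols are $\ell_k=\lceil Lu_k\rceil$. We set
\begin{align}
\Lambda=\sum_{k=1}^K\frac{\ell_k}{N^{k-1}}.
\end{align}

\section{Main Results and Discussions}

\begin{theorem}[Wei and Ulukus \cite{WU}]\label{thm:main}
For all $N,K\geq1$, $0\leq M\leq K$ and $1\geq r_1\geq\dots\geq r_M\geq0$, the optimal normalized download cost of PIR-PSI with cached prefixes is
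\begin{align}\label{eq:main}
D^*=\sum_{k=1}^K\frac{u_k}{N^{k-1}}
=\underbrace{1+\frac1N+\dots+\frac1{N^{K-1-M}}}_{K-M\text{ terms}}+\frac{1-r_M}{N^{K-M}}+\dots+\frac{1-r_1}{N^{K-1}}.
\end{align}
\end{theorem}

Section~\ref{sec:conv} shows that \eqref{eq:rel} and \eqref{eq:priv} force $D\geq\Lambda-o(L)$. Section~\ref{sec:ach} constructs, for every $L$, a private zero-error scheme with
\begin{align}\label{eq:upper}
D\leq\Lambda+N^{K+1}+N\log_\sigma K!.
\end{align}
Since $\Lambda/L$ tends to the sum in \eqref{eq:main}, these two bounds prove the theorem.

\begin{remark}
For zero-error schemes, the $o(L)$ terms in the converse are zero. Thus, for every alphabet and message length, the optimal zero-error cost equals $\Lambda$ up to an additive constant depending only on $N$ and $K$.
\end{remark}

The consequences for cache design drawn in \cite{WU} also have a short proof.

\begin{corollary}[\cite{WU}]
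Fix $0\leq S\leq K$. For a given $M\geq\max\{S,1\}$, the choice $r_1=\dots=r_M=S/M$ minimizes $D^*$. Over all caching schemes, the choice $M=K$ and $r_1=\dots=r_K=S/K$ minimizes $D^*$.
\end{corollary}

\begin{Proof}
Both $u_k$ and $N^{1-k}$ are non-increasing in $k$. By Chebyshev's sum inequality, replacing any set of the $u_k$ by their average does not increase \eqref{eq:main}. For the first claim, average the last $M$ values, which gives $1-S/M$. For the second, average all $K$ values, which gives $1-S/K$.
\end{Proof}

\section{Converse Proof}\label{sec:conv}

Fix a placement $h$, and number the messages so that $W_k$ has $\ell_k$ uncached symbols. For $0\leq k\leq K$, let
\begin{align}
Z_k=(\mathcal{W}_h,W_1,\dots,W_k),\qquad F_k=\sum_{n=1}^N H(A_n\mid Q_n,Z_k).
\end{align}
Since $Z_k$ is a function of $W$, the privacy constraint \eqref{eq:priv} shows that $F_k$ does not depend on $\theta$.

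\begin{lemma}[Entropy recursion]\label{lem:rec}
For every $k\in[K]$, we have $F_{k-1}\geq\ell_k+F_k/N-o(L)$.
\end{lemma}

This statement takes the place of Lemmas~1 and~2 of \cite{WU}. It does not need a wholly uncached message, so it covers $M=K$ as well.

\begin{Proof}
Since $Q$ is independent of $W$ and $A_n$ is a function of $(Q_n,W)$, the distribution of $(A_n,W)$ given $Q$ depends only on $Q_n$. Hence $F_j=\sum_n H(A_n\mid Q,Z_j)$ for each $j$. A joint entropy lies between the average and the sum of the individual entropies, so for every $\theta$,
\begin{align}
F_j/N\leq H(A\mid Q,Z_j)\leq F_j.
\end{align}
Now take $\theta=k$. Then
\begin{align}
F_{k-1}\geq H(A\mid Q,Z_{k-1})&=I(W_k;A\mid Q,Z_{k-1})+H(A\mid Q,Z_k)\\
&\geq\ell_k-o(L)+F_k/N,
\end{align}
where the last step uses $H(W_k\mid Q,Z_{k-1})=\ell_k$ and \eqref{eq:rel}.
\end{Proof}

Applying the lemma for $k=1,\dots,K$ and using $F_K\geq0$, we obtain
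\begin{align}
D\geq F_0\geq\ell_1+\frac{\ell_2}{N}+\dots+\frac{\ell_K}{N^{K-1}}-o(L)=\Lambda-o(L).
\end{align}

\section{Achievability Proof}\label{sec:ach}

A query is a vector $q\in\Z_N^K$, and it specifies a string $Y(q)$ of sums of message symbols. The strings of the $N$ databases together determine the desired message. The cache plays no part in choosing the queries, and serves only to shorten the description of each string.

\subsection{Motivating Example}

Take the example from the introduction: $N=K=2$, $M=1$, $r_1=\frac12$, with binary messages $W_1=(a_1,\dots,a_8)$ and $W_2=(b_1,\dots,b_8)$. The four strings are
\[
\begin{array}{c|cccc|cccc}
Y(00)&0&a_2&b_3&a_4+b_4&0&a_6&b_7&a_8+b_8\\
Y(10)&a_1&0&a_3+b_3&b_4&a_5&0&a_7+b_7&b_8\\
Y(01)&b_1&a_2+b_2&0&a_4&b_5&a_6+b_6&0&a_8\\
Y(11)&a_1+b_1&b_2&a_3&0&a_5+b_5&b_6&a_7&0
\end{array}
\]
The user sends a uniform $q$ to one database, and $q$ with coordinate $\theta$ flipped to the other. Each query is uniform, and the two strings add up to $W_\theta$.

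If $b_1,\dots,b_4$ are cached, the user lacks five entries of each string: the four that involve $W_1$, and one lone uncached bit of $W_2$. The other placement also leaves five entries unknown, and one answer of five bits serves both placements. For $q=00$ it is $(a_2+b_3,\ a_4+b_4,\ a_6,\ b_7,\ a_8+b_8)$, since either cache separates $a_2+b_3$ into its two terms. The other strings are treated alike, so the download is $10=\Lambda$ bits.

\subsection{General Achievable Scheme}

\paragraph{Queries.} The user draws $V$ uniformly from $\Z_N^K$ and sends $Q_n=V+ne_\theta$ to database $n$, where $e_\theta$ is the $\theta$th unit vector.

\paragraph{Sums.} If $N=1$, let $Y(q)$ be the concatenation of all the messages. If $N\geq2$, cut each message into $T=\lceil L/(N-1)\rceil$ consecutive blocks of $N-1$ symbols, padding with zeros at the front. Denote block $t$ of $W_k$ by $W_k(t,1),\dots,W_k(t,N-1)$, and put $W_k(t,0)=0$. Fix a sequence $x_1,x_2,\dots$ that cycles through all of $\Z_N^K$ with period $N^K$. Define $Y(q)=(Y_1(q),\dots,Y_T(q))$ by
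\begin{align}\label{eq:Y}
Y_t(q)=\sum_{k=1}^K W_k(t,s_k),\qquad\text{where } s=x_t+q.
\end{align}
We call $s$ the \emph{selector} of block $t$.

The strings $Y(Q_1),\dots,Y(Q_N)$ give the user $W_\theta$. This is clear for $N=1$. For $N\geq2$, the $N$ selectors of block $t$ agree except in coordinate $\theta$, which takes every value in $\Z_N$. Subtracting the sum with $s_\theta=0$ from the other $N-1$ sums leaves block $t$ of $W_\theta$.

\begin{lemma}[Unknown entries]\label{lem:count}
For every query $q$ and placement $h$, there is a set $U(q,h)$ of at most $d=\Lambda/N+N^K$ positions such that the cache $\mathcal{W}_h$ determines all entries of $Y(q)$ outside $U(q,h)$.
\end{lemma}

\begin{Proof}
For $N=1$, take the $\Lambda$ uncached positions. Let $N\geq2$. For this count only, renumber the messages, and the coordinates of the selectors with them, so that the uncached part of $W_k$ is its last $\ell_k$ symbols.

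A zero selector gives the sum $0$. If the first nonzero coordinate of the selector is the $k$th, then $Y_t(q)$ involves only block $t$ of $W_k,\dots,W_K$. Since $\ell_k\geq\dots\geq\ell_K$, the user knows all these blocks unless $t$ is among the last $\lceil\ell_k/(N-1)\rceil$ positions. In that case we put $t$ in $U(q,h)$.

There are $(N-1)N^{K-k}$ selectors whose first nonzero coordinate is the $k$th, and each occurs once in any $N^K$ consecutive positions. Therefore,
\begin{align}
|U(q,h)|\leq\sum_{k=1}^K(N-1)N^{K-k}\left\lceil\frac{\ell_k}{(N-1)N^K}\right\rceil
\leq\sum_{k=1}^K\frac{\ell_k}{N^k}+N^K-1,
\end{align}
which is less than $d$.
\end{Proof}

\paragraph{Answers.} For each $q$, form a graph on all strings over $\Z_\sigma$ of the same length as $Y(q)$. Join two distinct strings if, for some placement $h$, they agree outside $U(q,h)$. Every vertex has at most $K!\,(\sigma^d-1)$ neighbors. Go through the vertices in any order, giving each the least positive integer not yet used on a neighbor. This yields a proper coloring $c_q$ with values at most $K!\,\sigma^d$, which is public and fixed in advance. Database $n$ returns
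\begin{align}
A_n=c_{Q_n}\bigl(Y(Q_n)\bigr).
\end{align}

\paragraph{Reliability.} The user knows $Y(Q_n)$ outside $U(Q_n,h)$. The strings that match these entries are pairwise adjacent, so only one of them has color $A_n$. The user thus recovers every $Y(Q_n)$, and hence $W_\theta$, without error.

\paragraph{Privacy.} For every $(\theta,h)$, the query $Q_n$ is uniform on $\Z_N^K$ and independent of $W$, and $A_n$ is the same function of $(Q_n,W)$. This gives \eqref{eq:priv}.

\paragraph{Download cost.} Each answer takes at most $K!\,\sigma^d$ values, so
\begin{align}
D\leq N(d+\log_\sigma K!)=\Lambda+N^{K+1}+N\log_\sigma K!.
\end{align}
This is \eqref{eq:upper}, and the proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
Theorem~\ref{thm:main} places no limit on computation, and the greedy coloring is not efficient. If the alphabet is a field with at least as many elements as $Y(q)$ has entries, there is an explicit alternative. Compute \eqref{eq:Y} in the field, choose distinct elements $\alpha_t$, and return $\sum_t\alpha_t^{\,i}\,Y_t(q)$ for $0\leq i<\lfloor d\rfloor$. The user finds the entries in $U(q,h)$ by solving a Vandermonde system.
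\end{remark}

\section{Conclusion}

We gave a self-contained proof of the theorem of Wei and Ulukus on PIR-PSI with cached prefixes of public lengths. Both directions reach the cost $\sum_k u_k/N^{k-1}$ by taking the messages in order from least cached to most cached. In the converse, each step along this order costs a factor $1/N$. In the scheme, it is the probability that one more coordinate of a selector is zero that supplies the same factor. Serving all placements with one answer multiplies the bound on the number of colors by $K!$, which does not affect the normalized cost.

\end{document}
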